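\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\newcommand{\Sy}{\mathcal S}
\newcommand{\Ed}{\mathcal E}
\newcommand{\Z}{\mathcal Z}

\begin{document}

\title{\LARGE \bf The Price of Distributed Passivity Analysis in Power Systems with Heterogeneous Bus Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed stability conditions scale to large power systems, but they reject some stable ones. This paper determines how much has to be lost. We first consider small-signal stability of lossless systems with line angles below $90^\circ$ and strictly dissipative heterogeneous buses with matrix-valued passivity indices. A condition with one $2\times2$ inequality per bus is shown to be, up to boundary cases, the best test that buses without identifiers or global data can run. On every topology, it holds whenever the system stays stable with all lines doubled in length and shunt-compensated to preserve the dispatch. No such test achieves a factor below two. We then allow lossy lines and arbitrary linear devices. At any frequency where a common multiplier makes the lines uniformly passive, a local condition is within a size-independent factor, in grid strength, of the best conclusion that the device indices permit. This second factor is explicit but crude.
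\end{abstract}

\section{INTRODUCTION}

A modern power system contains many devices whose models no single party holds. It is therefore attractive to certify stability bus by bus. Such certificates are only sufficient, and each false rejection calls for reinforcement or curtailment that was not needed. In this paper we ask how large this loss must be, and whether it grows with the size of the grid.

One approach uses passivity indices. Yang \emph{et al.} \cite{yang} require the index of every bus to exceed $-\lambda$, where $\lambda$ is an eigenvalue of the Hessian of the whole network. They describe the excess of passivity as percolating through the lines, and they find the condition nearly necessary in a 3-bus simulation. However, $\lambda$ is a global quantity. When it is negative, one bus without angle feedback already violates the condition. Matrix-valued indices \cite{ru} and port shaping \cite{ru2} reduce the conservatism but retain a system-wide matrix inequality.

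Another approach derives inequalities that involve only a bus and its lines \cite{niehues,wang}, or frequency-domain conditions with multipliers \cite{huang,gorbunov}. Their conservatism is usually assessed on examples.

Less is known about tightness. On acyclic networks, additive quadratic Lyapunov functions come from supply rates on the edges \cite{jokic}. Dvijotham, Low and Chertkov \cite{dlc} give a convexity test for the energy function that is exact on trees, and leave the gap on meshed networks open. Ba\v{c}i\'c \emph{et al.} \cite{bacic} express this gap as a cycle correction for devices without angle feedback, and observe that it matters little on three test systems. Peng and Liu \cite{peng} formalize the conservatism that no method can remove under a given information restriction. We know of no published bound on it that is uniform over topologies and heterogeneous devices.

We obtain three results.
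\begin{itemize}
\item For lossless networks with line angles below $90^\circ$ and strictly dissipative buses, we identify the best local test, up to boundary cases (Theorem~\ref{th:best}). Angle feedback, angle--voltage coupling, negative voltage indices and loop flows are allowed.
\item In that setting, the test loses at most a factor of two in line length against true small-signal stability (Theorem~\ref{th:two}). No local test has a smaller factor (Theorem~\ref{th:sharp}).
\item For lossy, possibly dynamic lines and arbitrary linear devices, we bound the loss frequency by frequency, against any analysis that knows the devices only through their indices. The lines must be uniformly passive under a common multiplier. The bound does not depend on size or topology (Theorem~\ref{th:lossy}).
\end{itemize}
The main step is Lemma~\ref{le:key}. It turns any obstruction to a local certificate into a direction of nonpositive energy in the network with doubled lines.

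\section{Preliminaries and Formulations}

The network is a connected graph $(\mathcal V,\Ed)$ with $n\ge2$ buses. Sums over $\Ed$ count each line once, and sums over $j$ run over the neighbors of $i$. A star marks an equilibrium value. We write $\He A=(A+A^H)/2$ and
\[
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R(\phi)=I\cos\phi+J\sin\phi .
\]
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

\subsection{Model of the Buses}

As in \cite{yang}, bus $i$ obeys $\dot x_i=f_i(x_i,u_i)$ with $f_i\in C^1$. Its state is $x_i=(\xi_i,y_i)$, its output is $y_i=(\theta_i,V_i)$, and its input is $u_i=(P_i,Q_i/V_i)$. Let $(\mathsf A_i,\mathsf B_i,\mathsf C_i)$ be the linearization at $(x_i^*,u_i^*)$.

\begin{assumption}\label{as:bus}
Each bus has the following properties.

(a) There are $d_i>0$ and a $C^2$ function $U_i$, with $\nabla U_i(x_i^*)=0$ and $\nabla^2_{\xi\xi}U_i(x_i^*)\succ0$, such that near $(x_i^*,u_i^*)$
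\begin{equation}\label{eq:diss}
\dot U_i\le-(u_i-u_i^*)^T\dot y_i-d_i|\dot y_i|^2 .
\end{equation}
The \emph{passivity index} $\Sigma_i\in\mathbb R^{2\times2}$ is the Schur complement of the $\xi\xi$ block in $\mathsf U_i=\nabla^2U_i(x_i^*)$.

(b) The matrix $[\mathsf A_i\ \mathsf B_i]$ has full row rank, and $(\mathsf C_i,\mathsf A_i)$ has no unobservable mode on the imaginary axis.

(c) The bus is either \emph{anchored}, meaning $(\Sigma_i)_{11}>0$, or \emph{free}, meaning that $f_i$ and $U_i$ do not depend on $\theta_i$. A free bus has $\Sigma_i=\diag(0,\sigma_i)$ with $\sigma_i\in\mathbb R$.
\end{assumption}

\begin{remark}
\textit{For each $\sigma<\lambda_{\min}(\Sigma_i)$, the storage $U_i-\frac\sigma2|y_i-y_i^*|^2$ makes the bus OFP$(\sigma)$ in the sense of \cite{yang}. Matrix indices of this kind appear in \cite{ru}. The generator and the two inverters of \cite{yang}, with positive gains, satisfy Assumption~\ref{as:bus}. So does the regularized constant-power load $\tau_i\dot y_i=-(u_i-u_i^*)-\nabla U_i$ with $\tau_i>0$ and $U_i=Q_i^*(V_i/V_i^*-\ln V_i)$. Its index $\sigma_i=Q_i^*/V_i^{*2}$ is negative for an inductive load.}
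\end{remark}

\subsection{Model of the Network}

Except in Section~\ref{sec:lossy}, the lines are lossless. The power flow equations then read $u=\nabla W_N(y)$, where
\[
W_N=-\tfrac12\sum_iB_{ii}V_i^2-\sum_{\Ed}B_{ij}V_iV_j\cos\theta_{ij}.
\]
Here $B_{ij}>0$ on lines, and the $B_{ii}$ include arbitrary shunts.

\begin{assumption}\label{as:angle}
On every line, the angle $\theta_{ij}^*=\theta_i^*-\theta_j^*$, reduced modulo $2\pi$, satisfies $|\theta^*_{ij}|<\pi/2$.
\end{assumption}

Let $\Sy$ denote the buses, the network and the equilibrium together. We measure its stability margin by the distance over which it could carry the same dispatch.

\begin{definition}\label{de:stretch}
The \emph{stretched system} $\Sy^{(t)}$ has equilibrium angles $t\theta_i^*$, the same magnitudes $V_i^*$, and susceptances
\[
B_{ij}^{(t)}=B_{ij}\sin\theta_{ij}^*/\sin(t\theta_{ij}^*),
\]
read as $B_{ij}/t$ when $\theta_{ij}^*=0$. The shunts are chosen to preserve every $Q_i^*$. The devices are unchanged, apart from a shift of their phase origins. The \emph{doubled system} $\Sy^{(2)}$ is always defined. Other values $t>0$ are used only when $\theta_{ij}^*=\theta_i^*-\theta_j^*$ without reduction and $t|\theta_{ij}^*|<\pi$.
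\end{definition}

Stretching preserves the active flow on every line and the operating point of every device. In particular $B_{ij}^{(2)}=B_{ij}/(2\cos\theta_{ij}^*)$. This is the transfer susceptance of two copies of the line in series, with a capacitor $2B_{ij}(1-\cos\theta_{ij}^*)$ at the junction. Thus each reactance is at most doubled.

\subsection{Stability of the Entire System}

Let $\Z$ be the span of the uniform phase shift if all buses are free, and $\{0\}$ otherwise. We call $\Sy$ \emph{stable} if its linearization is Hurwitz modulo $\Z$. The nonlinear equilibrium is then locally exponentially stable, modulo the same shift. A quadratic form is \emph{positive} if it is positive semidefinite with kernel $\Z$.

Use the coordinates $z_i=(\vartheta_i,v_i)=(\delta\theta_i,\delta V_i/V_i^*)$. Put
\begin{gather*}
w_{ij}=B_{ij}V_i^*V_j^*,\qquad R_{ij}=R(\theta_{ij}^*),\\
c_{ij}=\cos\theta_{ij}^*,\qquad s_{ij}=\sin\theta_{ij}^*,
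\end{gather*}
and $\hat\Sigma_i=\diag(1,V_i^*)\,\Sigma_i\diag(1,V_i^*)$. By differentiation, the quadratic form of $\nabla^2W_N(y^*)+\diag(\Sigma_i)$ is
\begin{align}
H(z)&=\sum_i\big(z_i^T\hat\Sigma_iz_i+Q_i^*v_i^2\big)+\sum_\Ed h_{ij},\label{eq:H1}\\
h_{ij}&=w_{ij}\big[c_{ij}|z_i-z_j|^2+2s_{ij}(v_i+v_j)(\vartheta_i-\vartheta_j)\big].\notag
\end{align}
Since $P_i^*=\sum_jw_{ij}s_{ij}$, this can be rearranged as
\begin{gather}
H(z)=\sum_iz_i^TM_iz_i-2\sum_\Ed w_{ij}z_i^TR_{ij}z_j,\label{eq:H2}\\
M_i=K_i+\sum_jw_{ij}c_{ij}I,\quad K_i=\hat\Sigma_i+\begin{bmatrix}0&P_i^*\\P_i^*&Q_i^*\end{bmatrix}.\notag
\end{gather}
Stretching does not change $K_i$. We write $H^{(t)}$ for the form of $\Sy^{(t)}$.

The next lemma is a version of the classical Kelvin--Tait--Chetaev principle; compare \cite{lanzon} and \cite[Thm.~1]{bacic}. It does not need Assumption~\ref{as:angle}, so it applies to $\Sy^{(2)}$ as well.

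\begin{lemma}\label{le:exact}
Under Assumption~\ref{as:bus}, $\Sy$ is stable if and only if $H$ is positive.
\end{lemma}

\begin{proof}
Stack the bus matrices block-diagonally and let $\mathsf N=\nabla^2W_N(y^*)$. Put $\mathcal A=\mathsf A+\mathsf{BNC}$ and $\mathcal P=\mathsf U+\mathsf C^T\mathsf{NC}$. Both annihilate $\Z$. By a Schur complement, $H$ is positive exactly when $\mathcal P$ is. The second-order part of \eqref{eq:diss} is
\begin{equation}\label{eq:q}
\begin{split}
&(\mathsf U_ix_i+\mathsf C_i^Tu_i)^T(\mathsf A_ix_i+\mathsf B_iu_i)\\
&\qquad\le-d_i|\mathsf C_i(\mathsf A_ix_i+\mathsf B_iu_i)|^2,
\end{split}
\end{equation}
where $x_i,u_i$ now denote arbitrary deviations. Summing with $u=\mathsf{NC}x$ and $d=\min_id_i$ gives, also for complex $x$,
\begin{equation}\label{eq:lyap}
\re x^H\mathcal{PA}x\le-d\,|\mathsf C\mathcal Ax|^2 .
\end{equation}

Suppose $\Sy$ is stable. Integrating \eqref{eq:lyap} along the linear trajectory from $x$ gives $x^T\mathcal Px\ge2d\int_0^\infty|\dot y|^2dt$. If $x^T\mathcal Px=0$, then $y$ is constant and hence lies in $\mathsf C\Z$. After subtracting an element of $\Z$ we have $y=0$. Then $\nabla_{\xi\xi}^2U_i\succ0$ forces $x=0$. So $\mathcal P$ is positive.

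Suppose $\mathcal P$ is positive. Let $\mathcal Ax=\mu x$ with $x\ne0$, $\mu\ne0$ and $\re\mu\ge0$. Then \eqref{eq:lyap} gives $\re\mu=0$ and $\mathsf Cx=0$. So $\mathsf Ax=\mu x$, which contradicts (b).

It remains to exclude a zero eigenvalue modulo $\Z$. Let $\mathcal Ax\in\Z$ with $x$ real. By \eqref{eq:lyap}, $\mathsf C\mathcal Ax=0$, and hence $\mathcal Ax=0$. The left side of \eqref{eq:q} therefore attains its maximum, zero, at $(x_i,u_i)$. Its gradient there, $[\mathsf A_i\ \mathsf B_i]^T(\mathsf U_ix_i+\mathsf C_i^Tu_i)$, must vanish. By (b), $\mathcal Px=0$, so $x\in\Z$.
\end{proof}

\section{The Best Local Condition and Its Price}

Assumptions~\ref{as:bus} and~\ref{as:angle} hold throughout this section.

\subsection{Routing Passivity Along the Lines}

Assign a symmetric $2\times2$ matrix to each end of each line. We call the assignment $(T_{ij})$ \emph{admissible} if, on every line,
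\begin{equation}\label{eq:adm}
\begin{bmatrix}T_{ij}&-R_{ij}\\-R_{ij}^H&T_{ji}\end{bmatrix}\succeq0 .
\end{equation}

\noindent\textbf{Condition L.} There are an admissible assignment and $\varepsilon>0$ such that, at every bus,
\begin{equation}\label{eq:L}
S_i:=M_i-\sum_jw_{ij}T_{ij}\succeq\varepsilon\diag(0,1).
\end{equation}

A line can relieve one end by charging more at the other, so an excess of passivity can be relayed to a distant shortage. This is an instance of Willems' neutral supply rates \cite{willems,jokic}. By \eqref{eq:H2},
\begin{gather}
H(z)=\sum_iz_i^TS_iz_i+\sum_\Ed\ell_{ij},\label{eq:split}\\
\ell_{ij}=w_{ij}\big(z_i^TT_{ij}z_i+z_j^TT_{ji}z_j-2z_i^TR_{ij}z_j\big)\ge0.\notag
\end{gather}

For a tuple $G=(G_i)$ of positive semidefinite matrices, define $F_{ij}=\|G_i^{1/2}R_{ij}G_j^{1/2}\|_1$ and
\[
\Phi(G)=\sum_i\tr(M_iG_i)-2\sum_\Ed w_{ij}F_{ij}.
\]
The quantity $F_{ij}$ is the Bures fidelity, and the choice of $T_{ij}$ in the next proof is the standard transport map \cite{bjl}.

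\begin{lemma}\label{le:dual}
Let $N$ be symmetric. If $\Phi(G)\ge\sum_i\tr(NG_i)$ for all $G$, then some admissible assignment has $S_i\succeq N$ for all $i$. The same holds with complex Hermitian $M_i,N,G_i,T_{ij}$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ consist of the tuples $(X_i)$ such that $X_i\succeq\sum_jw_{ij}T_{ij}$ for some admissible assignment. This set is nonempty and convex. It is closed because $0\preceq w_{ij}T_{ij}\preceq X_i$. If $(M_i-N)\notin\mathcal C$, separation gives $G$ with
\[
\sum_i\tr\big((M_i-N)G_i\big)<\inf_{\mathcal C}\sum_i\tr(X_iG_i).
\]
Since $\mathcal C$ is upward closed, $G_i\succeq0$.

If all $G_i\succ0$, orient each line and set
\begin{gather*}
Z=G_i^{1/2}R_{ij}G_jR_{ij}^HG_i^{1/2},\\
T_{ij}=G_i^{-1/2}Z^{1/2}G_i^{-1/2},\qquad T_{ji}=R_{ij}^HT_{ij}^{-1}R_{ij}.
\end{gather*}
This assignment is admissible, and $\tr(T_{ij}G_i)=\tr(T_{ji}G_j)=F_{ij}$. So the infimum is at most $2\sum_\Ed w_{ij}F_{ij}$. For singular $G_i$, use the assignment for $G_i+\eta I$ and let $\eta\downarrow0$. Thus $\Phi(G)<\sum_i\tr(NG_i)$, a contradiction.
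\end{proof}

\subsection{No Local Test Does Better}

\begin{definition}
In a \emph{local test}, every bus knows its own model, its operating point, the data of its lines and an arbitrary auxiliary label. All buses run the same deterministic program and exchange finitely many messages with their neighbors. They have no trusted identifiers or global data. The system \emph{passes} if, for some labels, all buses accept. The test is \emph{sound} if every system that satisfies Assumptions~\ref{as:bus} and~\ref{as:angle} and passes is stable.
\end{definition}

Condition L is a local test, with the $T_{ij}$ as labels. A \emph{cover} of $\Sy$ is a finite connected graph mapped onto $(\mathcal V,\Ed)$, bijectively on the lines at each bus. Its buses and lines inherit the data and equilibrium values of their images. Covers were used to limit local computation by Angluin \cite{angluin}. Ruozzi and Tatikonda \cite{ruozzi} used them to characterize scaled diagonal dominance, the scalar analogue of the next result.

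\begin{theorem}\label{th:best}
(a) Condition L implies that $\Sy$ and all its covers are stable.

(b) If $\Sy$ passes some sound local test, then \eqref{eq:adm} and \eqref{eq:L} are feasible with $\varepsilon=0$. Condition L therefore holds after an arbitrarily small increase of all the indices $(\Sigma_i)_{22}$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:split}, $H(z)\ge\varepsilon\sum_iv_i^2$. If $H(z)=0$, then $v=0$, and \eqref{eq:H1} gives
\[
\sum_i(\Sigma_i)_{11}\vartheta_i^2+\sum_\Ed w_{ij}c_{ij}(\vartheta_i-\vartheta_j)^2=0 .
\]
Hence $z\in\Z$, and Lemma~\ref{le:exact} applies. Every cover inherits Condition L.

(b) Copy the accepted labels to a cover. By induction on the rounds, every copy of a bus receives the same messages as the original. So all covers pass and are stable.

If the conclusion fails, Lemma~\ref{le:dual} gives a real $G$ with $\Phi(G)<0$. Put $\zeta_i=G_i^{1/2}(1,\mathrm i)^T$, so that $\zeta_i^HM_i\zeta_i=\tr(M_iG_i)$. The matrix $X=G_i^{1/2}R_{ij}G_j^{1/2}$ has $\det X\ge0$. Therefore
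\begin{align*}
|\zeta_i^HR_{ij}\zeta_j|^2&=(X_{11}+X_{22})^2+(X_{12}-X_{21})^2\\
&=\|X\|_F^2+2\det X=F_{ij}^2 .
\end{align*}
Let $\omega=e^{2\pi\mathrm i/p}$. For large $p$ there are integers $k_{ij}=-k_{ji}$ that make every $\re(\omega^{k_{ij}}\zeta_i^HR_{ij}\zeta_j)$ as close to $F_{ij}$ as we wish. On $\mathcal V\times\mathbb Z_p$, join $(i,l)$ to $(j,l+k_{ij})$. The vector $z_{(i,l)}=\omega^l\zeta_i$ makes the Hermitian extension of \eqref{eq:H2} negative on this graph. Its real or imaginary part does so on some connected component. That component is a cover, and it is not stable by Lemma~\ref{le:exact}. This is a contradiction.
\end{proof}

\subsection{The Price Is at Most Two}

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:bus} and~\ref{as:angle} hold. If the doubled system $\Sy^{(2)}$ is stable, then $\Sy$ satisfies Condition L.
\end{theorem}

In $\Phi$, each line correlates its two ends in the worst possible way, and these choices need not agree around cycles. The next lemma replaces them by one consistent choice, made at each bus from $G_i$ and $\theta_i^*$ alone.

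\begin{lemma}\label{le:key}
For real $G_i\succeq0$, let $r_i=\sqrt{\tr G_i}$ and
\[
Y_i=\frac1{r_i}\Big[\,G_i\quad\sqrt{\det G_i}\;R(2\theta_i^*)\,\Big]\in\mathbb R^{2\times4},
\]
with $Y_i=0$ if $G_i=0$. Let $z^k_i$ be column $k$ of $Y_i$. Then $Y_iY_i^T=G_i$ and
\begin{equation}\label{eq:key}
\Phi(G)\ge\sum_{k=1}^4H^{(2)}(z^k).
\end{equation}
\end{lemma}

\begin{proof}
The Cayley--Hamilton identity $G_i^2+(\det G_i)I=r_i^2G_i$ gives $Y_iY_i^T=G_i$. Hence $K_i$ contributes $\tr(K_iG_i)$ to both sides of \eqref{eq:key}. It remains to compare the contributions of one line, whose subscripts we drop. Its doubled weight is $w'=w/(2c)>0$. It contributes
\begin{equation}\label{eq:left}
w'\big[2c^2(r_i^2+r_j^2)-4cF\big]
\end{equation}
to the left side, and
\begin{equation}\label{eq:right}
w'\big[(2c^2-1)(r_i^2+r_j^2)-2\tr(Y_i^TR^2Y_j)\big]
\end{equation}
to the right side. If $r_ir_j=0$, then $F$ and the trace vanish, and \eqref{eq:left} is at least \eqref{eq:right}.

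Let $r_ir_j>0$. A $2\times2$ matrix satisfies $\|X\|_1^2=\|X\|_F^2+2|\det X|$, so
\[
F^2=\tr(G_iRG_jR^T)+2\sqrt{\det G_i\det G_j}.
\]
Since $G_j$ is symmetric, $JG_j+G_jJ=r_j^2J$. Thus $RG_j-G_jR^T=s\,r_j^2J$. Multiply by $G_iR$ and use $\tr(G_iRJ)=-s\,r_i^2$ to obtain
\[
\tr(G_iR^2G_j)=\tr(G_iRG_jR^T)-s^2r_i^2r_j^2 .
\]
Moreover $R(2\theta_i^*)^TR^2R(2\theta_j^*)=I$. These three identities give
\[
\tr(Y_i^TR^2Y_j)=\frac{F^2}{r_ir_j}-s^2r_ir_j .
\]
Consequently \eqref{eq:left} minus \eqref{eq:right} equals
\[
w'\left[(r_i-r_j)^2+\frac{2(F-c\,r_ir_j)^2}{r_ir_j}\right]\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
By Lemma~\ref{le:exact}, $H^{(2)}$ is positive. Since $v=0$ on $\Z$, there is $\varepsilon>0$ with $H^{(2)}(z)\ge\varepsilon\sum_iv_i^2$. Lemma~\ref{le:key} then gives $\Phi(G)\ge\varepsilon\sum_i(G_i)_{22}$ for all $G$. Apply Lemma~\ref{le:dual} with $N=\varepsilon\diag(0,1)$.
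\end{proof}

\begin{remark}
\textit{The hypothesis is the actual stability of one system. It is not a sufficient condition from another method. If a centralized eigenvalue study finds $\Sy^{(t)}$ stable for all $t\le t_0$, then Condition L certifies it for all $t\le t_0/2$.}
\end{remark}

When no bus has angle feedback, Condition L reduces to a known scalar test. Put $\kappa_i=Q_i^*+\sigma_iV_i^{*2}$ and
\[
v^T\Upsilon v=\sum_i\kappa_iv_i^2+\sum_\Ed\frac{w_{ij}}{c_{ij}}\big[(v_i^2+v_j^2)\cos2\theta_{ij}^*-2v_iv_j\big].
\]
The line term is the minimum of $h_{ij}$ over $\vartheta_i-\vartheta_j$. This is the matrix of \cite[Cor.~1]{bacic}, and the construction goes back to \cite{dlc}. By the next proposition, Theorem~\ref{th:two} bounds its gap on meshed networks.

\begin{proposition}
If all buses are free, Condition L holds if and only if $\Upsilon\succ0$.
\end{proposition}

\begin{proof}
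Under Condition L, every term of \eqref{eq:split} has the uniform phase shift in its kernel. So does $h_{ij}$, which has the same cross term as $\ell_{ij}$. Hence $\ell_{ij}=h_{ij}+\nu_{ij}v_i^2+\nu_{ji}v_j^2$ for some scalars with $\kappa_i-\sum_j\nu_{ij}\ge\varepsilon$. Minimizing line by line gives $\Upsilon\succeq\varepsilon I$.

Conversely, a positive definite matrix with nonpositive off-diagonal entries has a vector $g>0$ with $\Upsilon g>0$. Take $\nu_{ij}=w_{ij}(g_j/g_i-\cos2\theta_{ij}^*)/c_{ij}$. Then $h_{ij}+\nu_{ij}v_i^2+\nu_{ji}v_j^2\ge0$. Its diagonal blocks, divided by $w_{ij}$, form an admissible assignment with $S_i=\diag(0,(\Upsilon g)_i/g_i)$.
\end{proof}

\subsection{Finding the Certificate Without a Center}

The matrix multiplicative weights method \cite{ak} finds the $T_{ij}$ by exchanges between neighbors.

\begin{proposition}
Suppose $H^{(2)}(z)\ge\mu|z|^2$ with $\mu>0$, which requires an anchored bus. Let $\|M_i\|\le m$, let the degrees be at most $D$, and let the buses know $\mu,m,D$. Then an assignment satisfying Condition L is found in any number of rounds exceeding $4(Dm/\mu)^2\ln(2n)$.
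\end{proposition}

\begin{proof}
Lemmas~\ref{le:key} and~\ref{le:dual} give an admissible assignment with $S_i\succeq\mu I$. In particular $M_i\succeq\mu I$. This assignment lies in the compact convex set defined by \eqref{eq:adm} and $w_{ij}T_{ij}\preceq mI$. On that set $\|S_i\|\le b:=Dm$.

Put $\eta=\mu/(2b^2)$. In round $k$, bus $i$ sends $G_i^k=\exp(-\eta\sum_{l<k}S_i^l)$ to its neighbors. Each line takes the least-norm minimizer of $\tr(T_{ij}G_i^k)+\tr(T_{ji}G_j^k)$ in its part of the set. This defines $S_i^k$. With $\Psi_k=\sum_i\tr G_i^k$, minimality gives $\sum_i\tr(S_i^kG_i^k)\ge\mu\Psi_k$.

Now use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. We get
\[
\Psi_{k+1}\le(1-\eta\mu+\eta^2b^2)\Psi_k=\big(1-\mu^2/(4b^2)\big)\Psi_k .
\]
Since $\Psi_1=2n$, we have $\Psi<1$ after the stated number of rounds. Then $\sum_lS_i^l\succ0$ at every bus, so the average of the assignments satisfies Condition L.
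\end{proof}

\section{Passivity Percolation in Lossy Networks}\label{sec:lossy}

We now drop Assumptions~\ref{as:bus} and~\ref{as:angle}, and use admittance models in $dq$ coordinates. Fix a complex frequency $s$ at which all admittances are finite. A line has a $2\times2$ admittance $\mathsf Y_{ij}=\mathsf Y_{ji}$. Bus $i$, including its shunts, has an arbitrary admittance $\mathsf Y_i$. We call $s$ a \emph{mode} if the nodal admittance matrix is singular there.

Fix an invertible multiplier $\Pi\in\mathbb C^{2\times2}$, which may depend on $s$. In this section, bus $i$ has index $K_i=K_i^H$ if $\He(\Pi\mathsf Y_i)\succeq K_i$. No sign is imposed, so the devices need not be passive. Put $A_{ij}=\Pi\mathsf Y_{ij}$ and $K=\diag(K_i)$.

\begin{assumption}\label{as:lines}
There are $\chi,\Lambda\ge1$ and weights $a_{ij}>0$ with
\[
a_{ij}I\preceq\He A_{ij}\preceq\chi a_{ij}I,\qquad\|A_{ij}\|\le\Lambda a_{ij}.
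\]
\end{assumption}

\begin{remark}
\textit{For quasi-static $RL$ lines with arbitrary $R/X$ ratios, $\Pi=R(\pi/4)$ gives $\chi=1$ and $\Lambda=\sqrt2$. For dynamic lines, $\mathsf Y_{ij}=L_{ij}^{-1}((s+\rho_{ij})I+\omega_0J)^{-1}$ with $0<\rho_-\le\rho_{ij}\le\rho_+$. Take $\bar\rho=\sqrt{\rho_-\rho_+}$ and $\Pi=(s+\bar\rho)I+\omega_0J$. For $\re s\ge0$, the normal matrix $L_{ij}A_{ij}$ has its eigenvalues in the disc whose diameter joins $1$ and $\bar\rho/\rho_{ij}$. So $\chi=\Lambda=\sqrt{\rho_+/\rho_-}$ works at all such $s$.}
\end{remark}

Define $(\mathcal Lz)_i=\sum_jA_{ij}(z_i-z_j)$ and $E(z)=\sum_\Ed a_{ij}|z_i-z_j|^2$. Then
\begin{equation}\label{eq:E}
E(z)\le\re z^H\mathcal Lz\le\min(\chi,\Lambda)\,E(z).
\end{equation}

\noindent\textbf{Condition L$'$.} There are Hermitian $T_{ij}$ satisfying \eqref{eq:adm} with $R_{ij}=I$, such that $K_i\succ\sum_ja_{ij}(T_{ij}-I)$ at every bus.

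Margins are now measured by dividing all line admittances by a constant while the bus indices stay fixed.

\begin{theorem}\label{th:lossy}
Let Assumption~\ref{as:lines} hold at $s$.

(a) Under Condition L$'$, $s$ is not a mode for any bus admittances with indices $K_i$.

(b) If the centralized passivity test $\frac1{2\chi}\He\mathcal L+K\succ0$ holds, then Condition L$'$ holds.

(c) Divide the line admittances by $C=500\Lambda^4$. Suppose that $s$ is then not a mode for any $\mathsf Y_i\in\mathbb C^{2\times2}$ with indices $K_i$. Then Condition L$'$ holds for the original lines.
\end{theorem}

The hypothesis of (c) is necessary for any sound exclusion of the mode $s$ on the weakened grid that uses only the indices at $s$, even with full knowledge of the network. It is a condition of structured singular value type. For general matrices, the gap between such conditions and their scaled upper bounds grows without limit \cite{treil}.

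\begin{proof}
(a) As in \eqref{eq:split}, Condition L$'$ gives $E(z)+z^HKz>0$ for $z\ne0$. By \eqref{eq:E}, $\mathcal L+\diag(\Pi\mathsf Y_i)$ has positive definite Hermitian part, so it is nonsingular.

(b) By \eqref{eq:E}, the hypothesis implies
\begin{equation}\label{eq:half}
\tfrac12E(z)+z^HKz\ge\varepsilon|z|^2\quad\text{for some }\varepsilon>0.
\end{equation}
We show that \eqref{eq:half} implies Condition L$'$. The Araki--Yamagami inequality \cite{ay} states that
\[
\|(X^HX)^{1/2}-(Y^HY)^{1/2}\|_F^2\le2\|X-Y\|_F^2 .
\]
Take $X=G_i^{1/2}$ and $Y=OG_j^{1/2}$, and minimize over unitary $O$. This yields
\[
\tfrac12\|G_i^{1/2}-G_j^{1/2}\|_F^2\le\tr G_i+\tr G_j-2F_{ij}.
\]
Form $\Phi$ with $w_{ij}=a_{ij}$, $R_{ij}=I$ and $M_i=K_i+\sum_ja_{ij}I$. Summing \eqref{eq:half} over the two columns of $(G_i^{1/2})$ gives $\Phi(G)\ge\varepsilon\sum_i\tr G_i$. Lemma~\ref{le:dual} applies.

(c) Let $\mathcal M=\mathcal L/C+K$. By hypothesis, $\mathcal M+\diag(\Delta_i)$ is nonsingular whenever all $\He\Delta_i\succeq0$. We claim that
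\begin{equation}\label{eq:claim}
0.41\,E(z)+z^HKz\ge0\quad\text{for all }z.
\end{equation}
Granting this, the form in \eqref{eq:half} is semidefinite, and any null vector has $E(z)=0$. Such a vector satisfies $\mathcal Lz=0$ and $Kz=0$. So $\mathcal Mz=0$ and $z=0$. Thus \eqref{eq:half} holds, and Condition L$'$ follows as in (b).

Suppose that some $z$ violates \eqref{eq:claim}. Write $\hat z_i=z_i/|z_i|$ when $z_i\ne0$, and note that
\begin{equation}\label{eq:dir}
|z_i||z_j|\,|\hat z_i-\hat z_j|^2\le|z_i-z_j|^2 .
\end{equation}

\emph{Step 1: making the directions close.} We use IMS localization \cite{cfks} in the space of directions. Let $h=1/(4\Lambda)$. For $k\in\mathbb Z$, put $\psi_k(t)=\cos\frac\pi2(t/h-k)$ if $|t/h-k|\le1$, and $\psi_k(t)=0$ otherwise. The curve $t\mapsto(\psi_k(t))_k$ lies on the unit sphere of $\ell^2$ and has speed $\pi/(2h)$.

Its fourfold tensor product is a family $\phi=(\phi_k)_{k\in\mathbb Z^4}$ on $\mathbb C^2=\mathbb R^4$ with $\sum_k\phi_k^2=1$. The four partial derivatives of $\phi$ are orthogonal, so $\phi$ is $2\pi\Lambda$-Lipschitz into $\ell^2$. Each $\phi_k$ has support of diameter $1/\Lambda$.

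Set $z_i^k=\phi_k(\hat z_i)z_i$, with $z_i^k=0$ if $z_i=0$. Then $\sum_k(z^k)^HKz^k=z^HKz$. For $z_i,z_j\ne0$, \eqref{eq:dir} gives
\begin{align*}
\sum_k|z_i^k-z_j^k|^2&=|z_i-z_j|^2+\re(z_i^Hz_j)\,|\phi(\hat z_i)-\phi(\hat z_j)|^2\\
&\le41\Lambda^2|z_i-z_j|^2 .
\end{align*}
The final bound also holds if an endpoint is zero. Hence one of the $z^k$, which we rename $z$, satisfies
\begin{equation}\label{eq:piece}
E(z)/(100\Lambda^2)+z^HKz<0,
\end{equation}
and has $|\hat z_i-\hat z_j|\le1/\Lambda$ throughout its support $\mathcal I$.

\emph{Step 2: making every bus term negative.} For a line inside $\mathcal I$, put $p=\re\hat z_i^HA_{ij}\hat z_j$ and $q=\re\hat z_j^HA_{ij}\hat z_i$. With $\delta=|\hat z_i-\hat z_j|$, Assumption~\ref{as:lines} gives
\begin{gather*}
p,q\ge a_{ij}(1-\Lambda\delta)\ge0,\qquad|p-q|\le2\Lambda a_{ij}\delta,\\
p+q\ge a_{ij}(2-\Lambda\delta^2)\ge a_{ij}.
\end{gather*}
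Therefore $(\sqrt p-\sqrt q)^2\le4\Lambda^2a_{ij}\delta^2$.

The real matrix $\Gamma_{ij}=\re z_i^H\mathcal M_{ij}z_j$, for $i,j\in\mathcal I$, has nonpositive off-diagonal entries. Let $\tilde\Gamma$ have the same diagonal, and off-diagonal entries $-\sqrt{\Gamma_{ij}\Gamma_{ji}}$. By \eqref{eq:E}, \eqref{eq:dir} and \eqref{eq:piece},
\begin{align*}
\mathbf 1^T\tilde\Gamma\mathbf 1&=\re z^H\mathcal Mz+\sum_{i<j}\Big(\sqrt{|\Gamma_{ij}|}-\sqrt{|\Gamma_{ji}|}\Big)^2\\
&\le z^HKz+5\Lambda^2E(z)/C<0 .
\end{align*}
The spectral radius of a nonnegative matrix $X$ is at least that of $(\sqrt{X_{ij}X_{ji}})$ \cite{schwenk}. Apply this to $X=\beta I-\Gamma$ with $\beta$ large. By the Perron--Frobenius theorem, $\Gamma g=\nu g$ for some $\nu<0$ and some nonzero $g\ge0$. Put $\zeta_i=g_iz_i$ on $\mathcal I$, and $\zeta_i=0$ elsewhere. Then
\[
\re\zeta_i^H(\mathcal M\zeta)_i=\nu g_i^2<0\quad\text{whenever }\zeta_i\ne0 .
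\]

\emph{Step 3: constructing the devices.} If some bus has $\zeta_i=0$ and $(\mathcal M\zeta)_i\ne0$, replace $\zeta_i$ by a small negative multiple of $(\mathcal M\zeta)_i$. This makes its term negative and keeps the earlier terms negative. After at most $n$ replacements, every bus has either a negative term or $\zeta_i=(\mathcal M\zeta)_i=0$.

In the second case take $\Delta_i=0$. In the first, write $-(\mathcal M\zeta)_i=\alpha\zeta_i+\eta$ with $\eta\perp\zeta_i$ and $\re\alpha>0$, and take
\[
\Delta_i=\alpha I+(\eta\zeta_i^H-\zeta_i\eta^H)/|\zeta_i|^2 .
\]
Then $\He\Delta_i\succeq0$ and $(\mathcal M+\diag(\Delta_i))\zeta=0$. This contradiction proves \eqref{eq:claim}.
\end{proof}

\section{Case Study: A Ring That Needs the Factor Two}

We return to lossless systems. The worst case is a weak corridor in parallel with a strong one.

\begin{theorem}\label{th:sharp}
For every $t\in(1,2)$ and every integer $m\ge4$, there is a ring $\Sy$ of $2m$ free buses with $\sigma_i\ge0$, satisfying Assumptions~\ref{as:bus} and~\ref{as:angle}, with the following properties. The system $\Sy^{(\tau)}$ is stable for all $\tau\in[1,t]$, but $\Sy$ has a two-fold cover that is not stable. Hence $\Sy$ passes no sound local test.
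\end{theorem}

\begin{proof}
Choose $\Theta\in(\pi/2,\pi/t)$ and put $\gamma=\Theta/m$. Join two terminal buses by two paths of $m$ lines each. Bus $k$ of either path has $\theta_k^*=-k\gamma$ and $V_k^*=1$. The weak path has susceptances $1$, and the strong path has susceptances $b$. Choose the shunts so that all $Q_i^*=0$. The buses obey
\[
\dot y_i=-(u_i-u_i^*)-\diag(0,\sigma_i)(y_i-y_i^*).
\]
We take $\sigma_i=0$ in the interior of the weak path, and $\sigma_i=b\kappa$ elsewhere.

\emph{Stability of the ring.} Fix $\vartheta=0$ at one terminal. By \eqref{eq:H1}, $H^{(\tau)}=bH_{\rm s}^\tau+H_{\rm w}^\tau$. Here $H_{\rm w}^\tau$ collects the weak lines, and neither form depends on $b$. Since $\tau\gamma<\pi/4$, completing squares shows the following for large $\kappa$ and all $\tau\in[1,t]$. The form $H_{\rm s}^\tau$ is semidefinite, and it vanishes exactly on the vectors supported in the interior of the weak path.

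Put $\zeta_k=R(k\tau\gamma)z_k$ on the weak path. Whenever $v=0$ at both terminals,
\begin{equation}\label{eq:weak}
H_{\rm w}^\tau=\frac{\sin\gamma}{\sin\tau\gamma}\sum_{k=0}^{m-1}\big[(|\zeta_k|^2+|\zeta_{k+1}|^2)\cos\tau\gamma-2\zeta_k^T\zeta_{k+1}\big].
\end{equation}
For $\zeta_0=\zeta_m=0$, the sum is at least $2(\cos\tau\gamma-\cos\frac\pi m)\sum_k|\zeta_k|^2$. The coefficient is positive because $\tau\Theta<\pi$. So $H_{\rm w}^\tau$ is positive definite on the kernel of $H_{\rm s}^\tau$. By compactness of the unit sphere and of $[1,t]$, one large $b$ makes every $H^{(\tau)}$ positive. Lemma~\ref{le:exact} gives stability.

\emph{Instability of the cover.} The ring of $4m$ buses covers $\Sy$ and contains two strong paths. Set $z=(1,0)$ on one and $z=(-1,0)$ on the other. These paths contribute zero to \eqref{eq:H1}. On each weak path, take $\tau=1$ and
\[
\zeta_k=\frac{\zeta_0\sin((m-k)\gamma)+\zeta_m\sin(k\gamma)}{\sin\Theta}.
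\]
Then $\zeta_{k-1}+\zeta_{k+1}=2\zeta_k\cos\gamma$ and $\zeta_0^T\zeta_m=-\cos\Theta$. Summation by parts reduces \eqref{eq:weak} to
\[
\frac{\sin\gamma}{\sin\Theta}\big(2\cos\Theta-2\zeta_0^T\zeta_m\big)=4\sin\gamma\cot\Theta<0 .
\]
The cover is not stable by Lemma~\ref{le:exact}. It passes every local test that $\Sy$ passes.
\end{proof}

The weak corridor loses its synchronizing power at a total angle of $90^\circ$. With both ends held by the strong path, it stays stable up to $180^\circ$. A local test cannot see that the same strong path holds both ends. Theorem~\ref{th:two} says that no topology and no mixture of the admitted devices produces a larger gap than this. Since $m$ is arbitrary, inspecting neighborhoods of any fixed radius does not improve the factor, and neither does restricting to small line angles.

\section{Concluding Remarks}

For lossless systems with line angles below $90^\circ$ and strictly dissipative heterogeneous buses, we have identified the best local stability test up to boundary cases. Its worst-case price is exactly a factor of two in compensated line length. The tightness observed on three buses in \cite{yang} thus has a counterpart on every topology, once passivity may be routed along the lines.

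For lossy networks and non-passive devices the price is also independent of size, under Assumption~\ref{as:lines}. That comparison is made frequency by frequency and against the information in the indices, and we have not found its best constant. All results concern small-signal stability. Whether regions of attraction can be certified locally at a bounded price remains open.

\begin{thebibliography}{99}
\bibitem{yang} P. Yang, F. Liu, Z. Wang, C. Shen, J. Yi, and W. Lin, ``Toward distributed stability analytics for power systems with heterogeneous bus dynamics,'' arXiv:1908.00752, 2019.
\bibitem{ru} X. Ru, C. Fu, Z. Li, X. Peng, and F. Liu, ``Toward less conservative distributed stability analysis of power systems via matrix-valued differential passivity indices,'' arXiv:2605.04821, 2026.
\bibitem{ru2} X. Ru, X. Peng, J. Chen, and F. Liu, ``Port-shaping dissipativity for compositional stability analysis of heterogeneous power systems,'' arXiv:2611.15240, 2026.
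\bibitem{niehues} J. Niehues, R. Delabays, A. B\"uttner, and F. Hellmann, ``Small-signal stability of power systems with voltage droop,'' \emph{IEEE Trans. Power Syst.}, 2025.
\bibitem{wang} Z. Wang, S. Chatterjee, S. Geng, R. Pates, and E. Mallada, ``Decentralized stability certificates in IBR-dominated grids: The role of the network state,'' arXiv:2607.01643, 2026.
\bibitem{huang} L. Huang \emph{et al.}, ``Decentralized stability certificates for interoperability in power-electronics-dominated power systems,'' arXiv:2610.26527, 2026.
\bibitem{gorbunov} A. Gorbunov \emph{et al.}, ``Systematic SDP search for decentralized stability certificates,'' arXiv:2610.02904, 2026.
\bibitem{jokic} A. Joki\'c and I. Naki\'c, ``On structured Lyapunov functions and dissipativity in interconnected LTI systems,'' arXiv:1905.05854, 2019.
\bibitem{dlc} K. Dvijotham, S. Low, and M. Chertkov, ``Convexity of energy-like functions: Theoretical results and applications to power system operations,'' arXiv:1501.04052, 2015.
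\bibitem{bacic} I. Ba\v{c}i\'c \emph{et al.}, ``A graph-theoretic view on the small-signal stability of inverter-based power grids,'' arXiv:2607.08260, 2026.
\bibitem{peng} X. Peng and F. Liu, ``Information-induced conservatism frontier of distributed stability certificates,'' arXiv:2610.29757, 2026.
\bibitem{lanzon} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.
\bibitem{bjl} R. Bhatia, T. Jain, and Y. Lim, ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expo. Math.}, vol. 37, 2019.
\bibitem{angluin} D. Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM STOC}, 1980.
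\bibitem{ruozzi} N. Ruozzi and S. Tatikonda, ``Message-passing algorithms for quadratic minimization,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.
\bibitem{ak} S. Arora and S. Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' in \emph{Proc. ACM STOC}, 2007.
\bibitem{treil} S. Treil, ``The gap between complex structured singular value $\mu$ and its upper bound is infinite,'' preprint, 1999.
\bibitem{ay} H. Araki and S. Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Commun. Math. Phys.}, vol. 81, 1981.
\bibitem{cfks} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, \emph{Schr\"odinger Operators}. Springer, 1987.
\bibitem{schwenk} A. J. Schwenk, ``Tight bounds on the spectral radius of asymmetric nonnegative matrices,'' \emph{Linear Algebra Appl.}, vol. 75, 1986.
\end{thebibliography}

\end{document}
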